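# The Exact Communication Limit and Network-Independent Sampling Bounds for Constant-Gain Sample-and-Hold Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jointly detectable linear time-invariant system is observed by agents on a strongly connected directed graph. Each agent runs a copy of the system, corrected through constant gains by held samples of its own output and of its neighbours' estimates. Wang, Pan and Guay proved convergence under synchronous aperiodic sampling below a bound that depends on the graph. We allow one gain matrix per link and independent sampling instants, and obtain bounds that depend only on eigenvalues. The bound on the communication intervals is the exact supremum for this class of observers. If no eigenvalue has positive real part and every sensor is scalar, we determine exactly which measurement and communication bounds are admissible. One coupling gain per agent suffices if communication instants are common and there is no positive real eigenvalue. In the example of Wang, Pan and Guay, the sampling bound rises from $0.0822$ to $10\pi$.

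## I. Introduction

In distributed state estimation, a network of agents reconstructs the state of the linear time-invariant (LTI) system

$$\dot x(t)=Ax(t),\qquad x(t)\in\mathbb R^n,\tag{1}$$

although agent $i$ measures only

$$y_i(t)=C_ix(t),\qquad i\in\mathcal V=\{1,\dots,N\}.\tag{2}$$

In continuous or discrete time, the problem was solved under joint observability or detectability in [2]–[5]. For sampled or intermittent communication, sufficient matrix inequalities were given in [6]–[8]. Feasible constant periods of a leader-following observer were characterized in [9]. More recently, exact conditions on the coupling gains of a discrete-time design were found in [10], and randomly activated observers with sufficiently small steps were studied in [11]. Other designs add machinery: predictors between samples [12], [16], repeated exchanges between updates [13], age counters [14], or time-varying gains [15].

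The closest work is that of Wang, Pan and Guay [1], whose observer needs only constant gains and zero-order holds. Their Theorem 1 gives exponential convergence when all agents sample at the same instants, with intervals bounded by a number below $\min\{\tau_0,\tau_1\}$. Here $\tau_0$ comes from the consensus loop and deteriorates with the connectivity of the graph. The term $\tau_1$ applies the emulation formula of [17] to a local gain chosen beforehand. Both bounds are only sufficient.

This paper asks how slowly observers with constant gains and holds can sample. For jointly detectable systems on strongly connected graphs, the contributions are as follows.

1. With one gain per link, $\tau_0$ is replaced by the exact limit on the communication intervals (Theorems 1 and 3). It is the smallest positive zero of $t\mapsto\operatorname{Im}\int_0^te^{\lambda s}ds$ over the nonreal eigenvalues $\lambda$, $\operatorname{Re}\lambda\ge0$, that some agent cannot observe. It does not depend on the graph, and the agents need not be synchronized.
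2. The bound $\tau_1$ is replaced by an explicit function of the eigenvalues, with a closed-form pole assignment. For scalar sensors, no choice of gain makes $\tau_1$ larger (Proposition 1).
3. For scalar sensors and no eigenvalue in the open right half-plane, all admissible measurement and communication bounds are characterized (Theorem 4). A common bound $h$ is admissible exactly when $h\omega<\pi$, where $\omega$ is the highest undamped frequency. At $h\omega=\pi$, estimators of every kind fail.
4. If communication instants are common and $A$ has no positive real eigenvalue, the same bounds hold with one coupling gain per agent, as in [1] (Theorem 2).

The obstruction at $\pi/\omega$ is classical [16], [24]. What is new is that constant gains and holds reach it. For exponentially unstable systems, our measurement bound is not claimed to be optimal.

Section II formulates the problem and collects lemmas. Section III contains the design and the main results. Section IV revisits the example of [1], and Section V concludes.

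**Notation:** $\iota=\sqrt{-1}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. For a real polynomial $p$ of degree $m$, $p^\sharp(s)=(-1)^mp(-s)$. The function $\operatorname{arccot}$ takes values in $(0,\pi)$. An empty minimum and $\pi/0$ both equal $\infty$.

## II. Problem Formulation and Assumptions

### A. Agent's dynamics

An *$h$-schedule* is an increasing, unbounded sequence $\sigma=(t_k)_{k\ge0}$ with $0\le t_0\le h$ and $t_{k+1}-t_k\le h$. No lower bound on the intervals is imposed. The held signal $[f]_\sigma(t)$ equals $f(t_k)$ on $[t_k,t_{k+1})$ and is zero before $t_0$.

Agent $i$ reads its sensor on a schedule $\sigma_i^{\rm m}$, and its neighbours' estimates on a schedule $\sigma_i^{\rm c}$. In the tracking application it also has dynamics

$$\dot\zeta_i=A_i\zeta_i+B_iu_i,\qquad y_{\zeta i}=E_i\zeta_i+D_iu_i.\tag{3}$$

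### B. Graph theory basics

The directed graph $\mathcal G$ on $\mathcal V$ has weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$ receives from the agents in $\mathcal N_i=\{j:a_{ij}>0\}$. Put $\delta_i=\sum_ja_{ij}$. The Laplacian is $\mathcal L=\operatorname{diag}(\delta_i)-[a_{ij}]$.

If $\mathcal G$ is strongly connected and $N\ge2$, then $P=[a_{ij}/\delta_i]$ is stochastic and irreducible. Its proper principal submatrices therefore have spectral radius below one, and those of $\mathcal L$ are nonsingular.

### C. Problem Formulation

We consider the observers

$$\dot{\hat x}_i=A\hat x_i+L_i[C_i\hat x_i-y_i]_{\sigma_i^{\rm m}}+\sum_{j\in\mathcal N_i}M_{ij}[\hat x_j-\hat x_i]_{\sigma_i^{\rm c}}\tag{4}$$

with constant real matrices $L_i$ and $M_{ij}$. The observer of [1] has this form, with identical schedules and $M_{ij}=a_{ij}M_i$. The errors $e_i=\hat x_i-x$, stacked into a vector $e$, satisfy

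$$\dot e_i=Ae_i+L_iC_i[e_i]_{\sigma_i^{\rm m}}+\sum_{j\in\mathcal N_i}M_{ij}[e_j-e_i]_{\sigma_i^{\rm c}}.\tag{5}$$

**Definition 1.** The observer (4) *admits* the positive bounds $(h_0,h_1,\dots,h_N)$ if there are $K,\beta>0$ such that

$$\|e(t)\|\le Ke^{-\beta t}\|e(0)\|,\qquad t\ge0,\tag{6}$$

for all initial errors, all $h_i$-schedules $\sigma_i^{\rm m}$ and all $h_0$-schedules $\sigma_i^{\rm c}$. It admits them *with common communication* if (6) is required only when the $\sigma_i^{\rm c}$ coincide. It admits $h$ *synchronously* if (6) is required only when all $2N$ schedules are the same $h$-schedule.

**Problem 1.** Determine the bounds that are admitted for some choice of gains, and construct such gains.

### D. Assumptions and Lemmas

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** The pair $(A,\operatorname{col}(C_1,\dots,C_N))$ is detectable.

Let $\mathcal U_i$ be the unobservable subspace of $(A,C_i)$. Let $A_{ui}$ be the restriction of $A$ to $\mathcal U_i$, and let $(A_{oi},C_{oi})$ be the observable pair induced on $\mathbb R^n/\mathcal U_i$. Following [4], put $\mathcal Y_0=\mathbb R^n$ and $\mathcal Y_i=\mathcal U_1\cap\dots\cap\mathcal U_i$. Denote by $A_{si}$ the map induced by $A$ on $\mathcal Y_{i-1}/\mathcal Y_i$.

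A pair $(F,G)$ of real or complex square matrices is *$h$-stable*, with rate $\alpha>0$, if the solutions of $\dot z=Fz+G[z]_\sigma$ satisfy $\|z(t)\|\le Ke^{-\alpha t}\|z(0)\|$ with one $K$ for all $h$-schedules. It is enough to check schedules with $t_0=0$.

**Lemma 1** (Friedland [22]). If all principal minors of $Q\in\mathbb C^{m\times m}$ are nonzero, then any $m$ complex numbers, repetitions allowed, are the eigenvalues of $DQ$ for some complex diagonal matrix $D$.

**Lemma 2.** Let $(F,G)$ be $h$-stable with rate $\alpha$, let $0<\beta<\alpha$, and let $\|f(t)\|\le me^{-\beta t}$. Then the solutions of $\dot z=Fz+G[z]_\sigma+f$ satisfy
$$\|z(t)\|\le K'e^{-\beta t}(\|z(0)\|+m),$$
with $K'$ independent of the $h$-schedule. Consequently, a block triangular pair with $h$-stable diagonal pairs is $h$-stable.

*Proof.* The forcing adds $\int_{t_k}^{t_{k+1}}e^{F(t_{k+1}-s)}f(s)\,ds$ to $z(t_{k+1})$. A shifted tail of an $h$-schedule is an $h$-schedule, so superposition gives

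$$\|z(t_l)\|\le Ke^{-\alpha(t_l-t_0)}\|z(t_0)\|+Ke^{(\|F\|+\alpha)h}\int_{t_0}^{t_l}e^{-\alpha(t_l-s)}\|f(s)\|\,ds.$$

Variation of constants over a time of at most $h$ covers $[0,t_0]$ and the times between samples. For the last claim, apply the estimate block by block. ∎

The next lemma is Wirtinger's inequality with a boundary term. The case $c=0$ gives the gain bound of [18], and $c>0$ corresponds to the formula of [17]. The sign of the boundary term was exploited in [19]. Negative $c$ will be essential here.

**Lemma 3.** Let $c\in\mathbb R$, $0<\nu h<\pi$ and $\nu\cot(\nu h)\ge c$. If $0<\ell\le h$ and $w\in C^1[0,\ell]$ is real with $w(0)=0$, then

$$\int_0^\ell(\dot w-cw)^2\ge(c^2+\nu^2)\int_0^\ell w^2.$$

*Proof.* Put $k(t)=\nu\cot(\nu t)$, so that $\dot k=-\nu^2-k^2$. Since $kw^2\to0$ as $t\downarrow0$, integration by parts gives

$$\int_0^\ell(\dot w-cw)^2-(c^2+\nu^2)\int_0^\ell w^2=\int_0^\ell(\dot w-kw)^2+(k(\ell)-c)\,w(\ell)^2.$$

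The right side is nonnegative because $k(\ell)\ge k(h)\ge c$. ∎

For a real monic polynomial $b$ whose roots $z_1,\dots,z_m$ have positive real parts, define

$$\Theta_b(\nu)=2\sum_{k=1}^m\operatorname{arccot}\frac{\nu-\operatorname{Im}z_k}{\operatorname{Re}z_k}.$$

The following lemma is proved in Appendix A.

**Lemma 4.** Let $m\ge1$, $\nu>0$ and $\Theta_b(\nu)<\pi$. Put $\theta=\pi-\Theta_b(\nu)$, $c=\nu\cot\theta$ and $R=\nu/\sin\theta$. Then

$$p(s)=\frac{(s+c)\,b(s)+R\,b^\sharp(s)}{s^2+\nu^2}\tag{7}$$

is a real monic Hurwitz polynomial of degree $m-1$, and

$$(s-c)\,p(s)-b(s)=R\,p^\sharp(s).\tag{8}$$

All-pass extremal solutions such as $p^\sharp/p$ are classical in $H_\infty$ interpolation [26]. Interpolation at unstable poles was used for delay margins in [20] and, with a shifted disc, in [21].

## III. Main Results

### A. Design of the Sampled-Data Distributed Observer

Put $\psi_\lambda(t)=\int_0^te^{\lambda s}ds$. For nonreal $\lambda$ with $\operatorname{Re}\lambda\ge0$, let $T(\lambda)$ be the first positive zero of $\operatorname{Im}\psi_\lambda$. Comparing the first two half-waves of $\operatorname{Im}e^{\lambda s}$ shows that

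$$\frac{\pi}{|\operatorname{Im}\lambda|}<T(\lambda)\le\frac{2\pi}{|\operatorname{Im}\lambda|},\tag{9}$$

with equality exactly when $\operatorname{Re}\lambda=0$. For all other $\lambda$, set $T(\lambda)=\infty$. The *communication bound* of a real square matrix $F$ is

$$\tau_{\rm c}(F)=\min\{T(\lambda):\lambda\text{ is an eigenvalue of }F\}.$$

Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial of $F$ with nonnegative real part, counted with multiplicity. Put $\omega(F)=\max_k|\operatorname{Im}\lambda_k|$ and $\Sigma(F)=\sum_k\operatorname{Re}\lambda_k$, both zero if $d=0$. The *measurement bound* is $\tau_{\rm m}(F)=\infty$ if $d\le1$, and otherwise

$$\tau_{\rm m}(F)=\sup_{\nu>\omega(F)}\frac1\nu\left(\pi-2\sum_{k=1}^d\arctan\frac{\operatorname{Re}\lambda_k}{\nu-\operatorname{Im}\lambda_k}\right).\tag{10}$$

**Remark 1.** If $\Sigma(F)=0$, then $\tau_{\rm m}(F)=\pi/\omega(F)$, whatever the Jordan structure. In general,

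$$\frac{\pi^2}{2\pi\omega(F)+8\Sigma(F)}\le\tau_{\rm m}(F)\le\frac{\pi}{\omega(F)}\le\tau_{\rm c}(F).$$

For $\Sigma>0$, the first inequality follows by taking $\nu=\omega+4\Sigma/\pi$. Neither bound decreases when $F$ is replaced by the map it induces on a quotient of invariant subspaces, since the minimal polynomial is then replaced by a divisor.

The design has two variants. In variant (a), $\mathcal Z_i=\mathbb R^n$, and each agent uses its sensor for everything it can observe, as in [1]. In variant (b), $\mathcal Z_i=\mathcal Y_{i-1}$, and it uses the sensor only for what earlier agents cannot observe, as in [4].

Let the columns of $V_i$ be an orthonormal basis of the orthogonal complement of $\mathcal Z_i\cap\mathcal U_i$ in $\mathcal Z_i$. The pair

$$F_i=V_i^TAV_i,\qquad G_i=C_iV_i$$

is observable. The matrix $F_i$ represents $A_{oi}$ in variant (a) and $A_{si}$ in variant (b).

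Refine $\mathcal Y_0\supseteq\dots\supseteq\mathcal Y_N\supseteq\{0\}$ to a maximal chain of $A$-invariant subspaces

$$\mathbb R^n=\mathcal W_0\supsetneq\mathcal W_1\supsetneq\dots\supsetneq\mathcal W_q=\{0\}.$$

The quotient $\mathcal W_{l-1}/\mathcal W_l$, called *level $l$*, has no nontrivial invariant subspace. It can thus be identified with $\mathbb K_l=\mathbb R$ or $\mathbb C$, on which $A$ acts as multiplication by an eigenvalue $\lambda^{(l)}$. In the complex case we take $\operatorname{Im}\lambda^{(l)}>0$. Extend the quotient map to a real-linear map $\Pi_l:\mathbb R^n\to\mathbb K_l$.

Define $l_i$ by $\mathcal W_{l_i}=\mathcal Z_i$, and set

$$\mathcal R_{il}=\begin{cases}\mathcal W_{l-1},&l\le l_i,\\ \mathcal W_{l-1}\cap\mathcal U_i,&l>l_i.\end{cases}$$

Agent $i$ is a *leader* of level $l$ if $\mathcal R_{il}\subseteq\mathcal W_l$, and a *follower* otherwise.

Every level with $\operatorname{Re}\lambda^{(l)}\ge0$ has a leader. Indeed, $A$ is Hurwitz on $\mathcal Y_N$ by Assumption 2, so $\mathcal Y_{i-1}\supseteq\mathcal W_{l-1}\supset\mathcal W_l\supseteq\mathcal Y_i$ for some $i$. For this agent, $l>l_i$ and $\mathcal R_{il}\subseteq\mathcal Y_i\subseteq\mathcal W_l$.

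For a follower, $\Pi_l\mathcal R_{il}$ is a nonzero invariant subspace, hence all of $\mathbb K_l$. Choose a real-linear map $J_{il}:\mathbb K_l\to\mathcal R_{il}$ with $\Pi_lJ_{il}=\mathrm{id}$. The gains have the form

$$L_i=V_iL_{oi},\qquad M_{ij}=\sum_{l:\ i\text{ follows level }l}J_{il}\,w_{ij}^l\,\Pi_l,\qquad w_{ij}^l\in\mathbb K_l.\tag{11}$$

**Algorithm 1** (gains for given bounds).

1. Choose $L_{oi}$ so that $(F_i,L_{oi}G_i)$ is $h_i$-stable, using Corollary 1 below.
2. For each level with $\operatorname{Re}\lambda^{(l)}\ge0$ and at least one follower, choose $\mu_l\in\mathbb K_l$ so that $(\lambda^{(l)},-\mu_l)$ is $h_0$-stable, using Lemma 5 below.
3. Give each follower $i$ of such a level a parent $j\in\mathcal N_i$ on a shortest path from the leaders to $i$, and set $w_{ij}^l=\mu_l$.
4. Set all other $w_{ij}^l$ to zero and apply (11).

The idea of routing each part of the state along its own tree comes from [4].

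### B. Convergence Analysis

Between samples, the solution of $\dot z=\lambda z-\mu[z]_\sigma$ is

$$z(t_k+\tau)=\bigl(1-(\mu-\lambda)\psi_\lambda(\tau)\bigr)z(t_k).\tag{12}$$

**Lemma 5.** If $\operatorname{Re}\lambda\ge0$ and $h<T(\lambda)$, then $(\lambda,-\mu)$ is $h$-stable for some $\mu$, which is real if $\lambda$ is real.

*Proof.* By conjugation, assume $\operatorname{Im}\lambda\ge0$. The function $g(\tau)=\psi_\lambda(\tau)/\tau$, with $g(0)=1$, is continuous on $[0,h]$. It is positive if $\lambda$ is real, and otherwise has positive imaginary part on $(0,h]$. So $g$ has no zero, and its argument lies in $[0,\varphi]$ for some $\varphi<\pi$. Take $\varphi=0$ in the real case.

Let $m_1=\min\operatorname{Re}(e^{-\iota\varphi/2}g)>0$, $m_2=\max|g|$ and $\varepsilon=m_1/(hm_2^2)$. Set $\mu=\lambda+\varepsilon e^{-\iota\varphi/2}$. For $\tau\in[0,h]$, the squared modulus of the factor in (12) is at most

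$$1-2\varepsilon m_1\tau+\varepsilon^2m_2^2\tau^2\le1-\varepsilon m_1\tau\le e^{-\varepsilon m_1\tau}.$$

Multiplying over successive intervals proves the claim. ∎

**Lemma 6.** Let $(F,g)$ be a real observable pair with one output, and let $a$ be the characteristic polynomial of $F$. Let $\alpha>0$, suppose that all eigenvalues of $F$ have real part greater than $-\alpha$, and put $b(s)=(s-\alpha)\,a(s-\alpha)$. Suppose that, for some $\nu>0$,

$$\nu h+\Theta_b(\nu)<\pi.\tag{13}$$

Choose $L$ so that $\det(sI-F-Lg)=p(s+\alpha)$, with $p$ given by (7). Then $(F,Lg)$ is $h$-stable with rate $\alpha$.

*Proof.* Let $\dot z=Fz+Lg[z]_\sigma$ with $t_0=0$. Define

$$\xi=e^{\alpha t}z,\qquad w=e^{\alpha t}g\,(z-[z]_\sigma),\qquad\bar F=F+Lg+\alpha I.$$

The characteristic polynomial of $\bar F$ is $p$, so $\bar F$ is Hurwitz by Lemma 4. Between samples, put $u=\dot w-cw$. Then

$$\dot\xi=\bar F\xi-Lw,\qquad u=g(\bar F-\alpha I)\xi+(\alpha-c-gL)\,w.\tag{14}$$

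Since $1+g(sI-\bar F)^{-1}L=a(s-\alpha)/p(s)$, the transfer function of (14) from $w$ to $u$ is

$$\alpha-c-(s-\alpha)\,g(sI-\bar F)^{-1}L=s-c-\frac{b(s)}{p(s)}=R\,\frac{p^\sharp(s)}{p(s)},$$

by (8). Its modulus on the imaginary axis is $R$. Writing $\|\cdot\|_t$ for the norm of $L_2[0,t]$, causality and Parseval's identity give

$$\|u\|_t\le R\|w\|_t+K_1\|\xi(0)\|,\tag{15}$$

where $K_1$ accounts for the free response.

Condition (13) says that $\nu h<\theta$, so $\nu\cot(\nu h)>c$. Choose $\nu'>\nu$ with $\nu'h<\pi$ and $\nu'\cot(\nu'h)\ge c$. The signal $w$ starts from zero on every sampling interval. Summing Lemma 3 over these intervals yields

$$\|u\|_t\ge R'\|w\|_t,\qquad R'=\sqrt{c^2+\nu'^2}>R.$$

With (15), this gives $\|w\|_t\le K_1\|\xi(0)\|/(R'-R)$ for all $t$. Since $\bar F$ is Hurwitz, (14) and the Cauchy–Schwarz inequality give $\|\xi(t)\|\le K\|\xi(0)\|$. None of the constants depends on the schedule. ∎

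**Corollary 1.** If $(F,G)$ is a real observable pair with any number of outputs and $h<\tau_{\rm m}(F)$, then $(F,LG)$ is $h$-stable for some real $L$.

*Proof.* Let $g_1,\dots,g_r$ be the rows of $G$. Let $\mathcal X_0$ be the spectral subspace of $F$ for $\operatorname{Re}\lambda\ge0$. Let $\mathcal X_k$ be the intersection of $\mathcal X_{k-1}$ with the unobservable subspace of $(F,g_k)$. Then $\mathcal X_r=\{0\}$.

In a basis adapted to this chain, $F$ is block lower triangular. Its first diagonal block is Hurwitz, and the others, $F_{kk}$, act on $\mathcal X_{k-1}/\mathcal X_k$. Row $g_k$ vanishes on $\mathcal X_k$ and induces an observable pair $(F_{kk},g_{kk})$. Let column $k$ of $L$ be supported on block $k$. Then $LG$ is also block lower triangular, so by Lemma 2 it suffices to treat each nonempty block.

A block of size one is handled by Lemma 5. For a larger block, observability from one output makes the characteristic and minimal polynomials equal. Moreover, $h<\tau_{\rm m}(F_{kk})$ by Remark 1. Choose $\nu$ at which the expression in (10) for $F_{kk}$ exceeds $h$. By continuity, (13) holds for small $\alpha>0$, and Lemma 6 applies. ∎

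**Theorem 1.** Let Assumptions 1 and 2 hold, together with one of the following conditions:

- **(a)** $h_0<\min_i\tau_{\rm c}(A_{ui})$, and $h_i<\tau_{\rm m}(A_{oi})$ for all $i\in\mathcal V$;
- **(b)** $h_0<\tau_{\rm c}(A)$, and $h_i<\tau_{\rm m}(A_{si})$ for all $i\in\mathcal V$.

Then the corresponding variant of Algorithm 1 yields an observer that admits $(h_0,h_1,\dots,h_N)$. In (a), the inequality for $h_i$ may be replaced by the existence of any gain for which $(A_{oi},L_{oi}C_{oi})$ is $h_i$-stable.

*Proof.* Step 1 of the algorithm is possible by Corollary 1. In variant (a), a level followed by agent $i$ is a quotient of $\mathcal W_{l-1}\cap\mathcal U_i$, so $\lambda^{(l)}$ is an eigenvalue of $A_{ui}$. Step 2 is therefore possible in both variants. Step 3 is possible by Assumption 1.

Fix $\beta>0$ below the rates of all pairs chosen in Steps 1 and 2, and below $|\operatorname{Re}\lambda|$ for every stable eigenvalue of $A$. Say that a signal *decays* if it is bounded by $Ke^{-\beta t}\|e(0)\|$, with $K$ independent of the schedules and of $e(0)$. We use three facts:

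- Holding a decaying signal gives a decaying signal.
- If $\operatorname{dist}(e_i,\mathcal S)$ decays, so does $Qe_i$ for every linear map $Q$ vanishing on the subspace $\mathcal S$.
- If the distances to two subspaces decay, so does the distance to their intersection.

We show by induction on $l$ that $\operatorname{dist}(e_i,\mathcal W_l)$ decays for all $i$. This is trivial for $l=0$, and for $l=q$ it is (6). Assume it for $l-1$.

*Local loops.* We claim that $\operatorname{dist}(e_i,\mathcal R_{il})$ and $\Pi_lL_iC_ie_i$ decay. If $l\le l_i$, this holds because $\mathcal R_{il}=\mathcal W_{l-1}$ and the range of $L_i$ lies in $\mathcal Z_i\subseteq\mathcal W_l$.

Let $l>l_i$. Then $\mathcal W_{l-1}\subseteq\mathcal Z_i$, so $\operatorname{dist}(e_j,\mathcal Z_i)$ decays for every $j$. The maps $V_i^TA-F_iV_i^T$ and $C_i-G_iV_i^T$ vanish on $\mathcal Z_i$. So does $V_i^TM_{ij}$: in (11), $\Pi_{l'}$ vanishes on $\mathcal Z_i$ for $l'\le l_i$, and $J_{il'}$ maps into $\mathcal Z_i\cap\mathcal U_i$ for $l'>l_i$. Hence $z=V_i^Te_i$ satisfies

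$$\dot z=F_iz+L_{oi}G_i[z]_{\sigma_i^{\rm m}}+f$$

with $f$ decaying. By Lemma 2, $z$ decays, and so does $\operatorname{dist}(e_i,\mathcal Z_i\cap\mathcal U_i)$. The claim follows.

*Network loop.* Put $\eta_i=\Pi_le_i$. For a leader, $\Pi_l$ vanishes on $\mathcal R_{il}$, so $\eta_i$ decays.

For a follower, the maps $\Pi_lA-\lambda^{(l)}\Pi_l$ and $\Pi_lM_{ij}-w_{ij}^l\Pi_l$ vanish on $\mathcal W_{l-1}$. For the second map, this is because $\Pi_{l'}$ vanishes on $\mathcal W_{l-1}$ for $l'<l$, and $\Pi_lJ_{il'}=0$ for $l'>l$. Thus (5) gives

$$\dot\eta_i=\lambda^{(l)}\eta_i+\sum_{j\in\mathcal N_i}w_{ij}^l[\eta_j-\eta_i]_{\sigma_i^{\rm c}}+f_i,\tag{16}$$

with $f_i$ decaying.

If $\operatorname{Re}\lambda^{(l)}<0$, the sum is absent and $\eta_i$ decays. Otherwise, (16) is the $h_0$-stable pair $(\lambda^{(l)},-\mu_l)$, forced by $f_i$ and by the held signal of the parent. Lemma 2 and induction on the distance from the leaders show that every $\eta_i$ decays.

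Since $\mathcal W_l=\mathcal W_{l-1}\cap\ker\Pi_l$, the induction is complete. ∎

The rate $\beta$ in this proof does not depend on the graph. The gains and the constant $K$ do.

We now return to the coupling of [1], which uses only a weighted sum of the neighbours' estimates. For a level with leaders, let $\mathcal L_l$ and $P_l$ be the principal submatrices of $\mathcal L$ and $P$ indexed by its followers. Let $\rho_l<1$ be the spectral radius of $P_l$, with $\rho_l=0$ if there is no follower.

**Theorem 2.** Under the hypotheses of Theorem 1, suppose also that

$$\rho_l\,e^{\lambda^{(l)}h_0}<1\quad\text{whenever }\lambda^{(l)}\text{ is real and positive}.\tag{17}$$

Then some observer with $M_{ij}=a_{ij}M_i$ admits $(h_0,\dots,h_N)$ with common communication. In particular, no extra condition is needed if $A$ has no positive real eigenvalue.

*Proof.* Take $w_{ij}^l=d_i^la_{ij}$ in (11), with $d_i^l=0$ on stable levels. The previous proof is unchanged up to (16). On any other level, the vector $\eta$ of the followers' signals satisfies

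$$\dot\eta=\lambda\eta-D\mathcal L_l[\eta]_{\sigma^{\rm c}}+f,\qquad \lambda=\lambda^{(l)},\quad D=\operatorname{diag}(d_i^l),$$

with $f$ decaying. Triangularize $D\mathcal L_l$. By Lemma 2, with a smaller $\beta$ if needed, it suffices that $(\lambda,-\mu)$ be $h_0$-stable for every eigenvalue $\mu$ of $D\mathcal L_l$.

If $\lambda$ is nonreal, complex $d_i^l$ are allowed. All principal minors of $\mathcal L_l$ are nonzero, so Lemma 1 places every eigenvalue at $\mu_l$.

If $\lambda\ge0$ is real, take $d_i^l=e^{\lambda h_0}/(\delta_i\psi_\lambda(h_0))$. The eigenvalues are then $\mu=e^{\lambda h_0}(1-z)/\psi_\lambda(h_0)$, where $z$ is an eigenvalue of $P_l$. With $\vartheta=\psi_\lambda(\tau)/\psi_\lambda(h_0)\in[0,1]$, the factor in (12) equals $1-\vartheta+\vartheta e^{\lambda h_0}z$. Since $\psi_\lambda(\tau)\ge\tau$, its modulus is at most

$$1-\tau\,\frac{1-\rho_le^{\lambda h_0}}{\psi_\lambda(h_0)}.$$

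This proves $h_0$-stability. ∎

**Remark 2.** Condition (17) cannot simply be omitted for this design. Take $A=\lambda>0$ on an undirected path with unit weights and $N\ge3$. Let only the end agent 1 have a sensor, and let $M_1=0$, as in [1].

Since $\mathcal L_1$ is positive definite, the eigenvalues $\mu$ of $D\mathcal L_1$ are real. Stability at period $h_0$ requires $e^{\lambda h_0}-1<\mu\psi_\lambda(h_0)<e^{\lambda h_0}+1$, which forces $D>0$. As in [23], evaluate $v^T\mathcal L_1v/v^TD^{-1}v$ at the Perron vector of $P_1$ and at the same vector with alternating signs. This gives $\mu_{\max}/\mu_{\min}\ge(1+\rho_1)/(1-\rho_1)$, and (17) follows.

Here $\rho_1=\cos\frac{\pi}{2(N-1)}$, so the limit on $h_0$ is asymptotic to $\pi^2/(8\lambda N^2)$. With one gain per link, Theorem 1 allows every $h_0$.

### C. Sharpness of the Bounds

**Theorem 3.** The following statements hold for every graph and all gains.

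- **(a)** If (4) admits $(h_0,\dots,h_N)$, even only with common communication, then $h_0\le T(\lambda)$ for every eigenvalue $\lambda$ of every $A_{ui}$. The inequality is strict if $\operatorname{Re}\lambda=0$.
- **(b)** If (4) admits $h$ synchronously, then $h\le\tau_{\rm c}(A)$.
- **(c)** Let $\operatorname{rank}C_i\le1$ for all $i$. Let $v$ be an eigenvector of $A$ for $\lambda$, with $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda>0$. Suppose that $C_iv=0$ whenever $h_i\operatorname{Im}\lambda<\pi$. Then, for some $h_i$-schedules, no estimator of any kind that uses the sampled outputs converges for all $x(0)$.

*Proof.* Consider first a scalar signal with $\eta(0)\ne0$ and $\dot\eta=\lambda\eta+u_k$ on $[t_k,t_{k+1})$, where $t_0=0$ and $u_k$ is fixed before $t_{k+1}$ is chosen. Then

$$\eta(t_k+\tau)=\eta(t_k)+c_k\psi_\lambda(\tau),\qquad c_k=\lambda\eta(t_k)+u_k.$$

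Let $T=T(\lambda)$ be finite, with $\operatorname{Im}\lambda>0$. Suppose that $h>T$, or that $h=T$ and $\operatorname{Re}\lambda=0$. We claim that some $h$-schedule makes $|\eta(t_k)|$ nondecreasing.

If $\operatorname{Re}\lambda=0$, then $\psi_\lambda(T)=0$, and the period $T$ works.

If $\operatorname{Re}\lambda>0$, then $\operatorname{Im}e^{\lambda T}<0$ by (9), so $\operatorname{Im}\psi_\lambda$ changes sign at $T$. Taking imaginary parts in $e^{\lambda T}-1=\lambda\psi_\lambda(T)$ shows that $\psi_\lambda(T)<0$. The continuous argument of $\psi_\lambda$ thus starts at $0$ and exceeds $\pi$ just after $T$. Consequently, for some $\tau_*>0$, it sweeps an interval of length at least $\pi$ within $[\tau_*,h]$. At each step we can choose $\tau\in[\tau_*,h]$ with $\operatorname{Re}\bigl(\overline{\eta(t_k)}\,c_k\psi_\lambda(\tau)\bigr)\ge0$. This proves the claim.

(b) Under a single schedule, $\dot e_i-Ae_i$ is constant between samples. Apply the claim to $\eta=v^*e_i$, where $v^*A=\lambda v^*$ and $v\ne0$.

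(a) Fix the measurement schedules of the other agents, and let agent $i$ measure with period $\delta\downarrow0$. For each communication schedule, Gronwall's inequality shows that the solutions of (5) converge uniformly on compact intervals. The limit solves (5) with $[e_i]_{\sigma_i^{\rm m}}$ replaced by $e_i$, and it inherits (6).

In this limit system, $\dot e_i-(A+L_iC_i)e_i$ is constant between communication instants. The matrix $A+L_iC_i$ agrees with $A$ on $\mathcal U_i$, so it has the eigenvalue $\lambda$. Let $v^*$ be a corresponding left eigenvector. If $h_0$ violated the stated inequality, the claim applied to $\eta=v^*e_i$ would contradict (6).

(c) The solution $x(t)=\operatorname{Re}(e^{\lambda t}v)$ does not tend to zero. If $C_iv=0$, then $y_i\equiv0$. Otherwise, $y_i$ is a fixed vector times $e^{t\operatorname{Re}\lambda}\cos(t\operatorname{Im}\lambda+\varphi_i)$, and its zeros form an $h_i$-schedule. On these schedules, $x$ and the zero solution produce the same samples. ∎

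Thus, under Assumptions 1 and 2 and for any measurement bounds $h_i<\tau_{\rm m}(A_{oi})$,

$$\sup\{h_0:\text{some observer (4) admits }(h_0,h_1,\dots,h_N)\}=\min_i\tau_{\rm c}(A_{ui}).$$

The next theorem solves Problem 1 completely for scalar sensors and systems without exponential growth. Jordan blocks on the imaginary axis are allowed.

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose that $A$ has no eigenvalue with positive real part and that $\operatorname{rank}C_i\le1$ for all $i$. Call agent $i$ *fast for $\omega$* if $h_i\omega<\pi$. Some observer (4) admits $(h_0,\dots,h_N)$ if and only if every eigenvalue $\iota\omega$ of $A$ with $\omega>0$ satisfies both conditions below:

1. No eigenvector for $\iota\omega$ is annihilated by the $C_i$ of all agents that are fast for $\omega$.
2. Either $h_0\omega<2\pi$, or every agent is fast for $\omega$ and no $C_i$ annihilates an eigenvector for $\iota\omega$.

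*Proof. Necessity.* Condition 1 follows from Theorem 3(c). Now let $h_0\omega\ge2\pi$. If $C_i$ annihilated an eigenvector, then $\iota\omega$ would be an eigenvalue of $A_{ui}$, contradicting Theorem 3(a).

Suppose that agent $i$ is not fast for $\omega$. Let it measure at the multiples of $\pi/\omega$ and communicate at the multiples of $2\pi/\omega$. Put

$$\Psi=\int_0^{\pi/\omega}e^{As}ds,\qquad\Lambda=e^{A\pi/\omega}+\Psi L_iC_i.$$

There is a real plane on which $e^{A\pi/\omega}=-I$, and $C_i$ annihilates a nonzero vector of it. Hence $-1$ is an eigenvalue of $\Lambda$, and $v^T\Lambda=-v^T$ for some $v\ne0$. Over one communication interval with held coupling term $u$, the error $e_i$ becomes $\Lambda^2e_i+(\Lambda+I)\Psi u$. So $v^Te_i$ has the same value at all communication instants, contradicting (6).

*Sufficiency.* If every agent is fast for $\omega(A)$, then $h_i<\tau_{\rm m}(A_{oi})$ by Remark 1. Condition 2 gives $h_0<\min_i\tau_{\rm c}(A_{ui})$, and Theorem 1(a) applies.

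Otherwise, condition 2 gives $h_0<2\pi/\omega(A)=\tau_{\rm c}(A)$. Number the agents so that $h_1\le\dots\le h_N$. If $\iota\omega$, $\omega>0$, is an eigenvalue of $A_{si}$, it is an eigenvalue of $A$ on $\mathcal Y_{i-1}$. Some eigenvector is then annihilated by $C_1,\dots,C_{i-1}$. By condition 1, an agent $j\ge i$ is fast for $\omega$, and therefore so is agent $i$. Hence $h_i<\tau_{\rm m}(A_{si})$, and Theorem 1(b) applies. ∎

**Corollary 2.** Under Assumptions 1 and 2, every common bound $h_0=\dots=h_N=h<\tau_{\rm m}(A)$ is admitted by some observer (4), whatever the graph and the sensors. If $A$ has no eigenvalue with positive real part, this range is $h<\pi/\omega(A)$. In that case:

- For scalar sensors with independent schedules, no estimator tolerates any other $h$.
- For arbitrary sensors, no observer (4) admits $h>2\pi/\omega(A)$, even synchronously.

*Proof.* Combine Remark 1, Theorem 1(a), and Theorem 3(b) and (c). ∎

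**Remark 3** (comparison with [1]). Suppose that the observer of [1] admits $h'$ synchronously. Its local pairs are then $h'$-stable, and $h'\le\tau_{\rm c}(A)$ by Theorem 3(b). Theorem 1(a), with the same local gains, therefore covers every $h<h'$ with independent schedules.

For scalar sensors, the explicit bound (10) alone is at least as large as $\tau_1$. In the next statement we read the constant $\chi$ of [1] with $\bar A$ in place of its transpose, as the matrix inequality used there requires. Evaluation at $s=0$ then shows that $\chi\ge\kappa$ in [1]. The proof is in Appendix B.

**Proposition 1.** Let $C_{oi}$ be a single row and let $\bar A=A_{oi}+L_{oi}C_{oi}$ be Hurwitz. Let $\chi\ge\kappa>0$ satisfy $\kappa\ge\|L_{oi}C_{oi}\|$ and $\chi\ge\|\bar A(sI-\bar A)^{-1}L_{oi}C_{oi}\|_\infty$. Then

$$\tau_1(\chi,\kappa)=\frac{\arccos(\kappa/\chi)}{\sqrt{\chi^2-\kappa^2}}\le\tau_{\rm m}(A_{oi}),$$

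where $\tau_1(\kappa,\kappa)=1/\kappa$.

**Remark 4.** The real parts cannot be removed from (10). Take $N=1$, $A=\operatorname{diag}(1,2)$ and $C_1=[1\ \ 1]$. At period $\ln z$, the one-step error matrix has determinant $zQ(z)$, where $Q$ is a polynomial of degree at most two with $Q(1)=1$. Stability requires $|Q(z)|<1/z$. Since

$$Q(1)=\tfrac{15}8Q(3)-\tfrac54Q(7)+\tfrac38Q(11),$$

stability at $z=3,7,11$ would give $Q(1)<0.84$. So no constant gain admits $h_1\ge\ln11$, although $\omega(A)=0$.

### D. Application to the Tracking Problem

The certainty-equivalence argument of [25] and [1] carries over to the larger bounds.

**Corollary 3.** Let the observer be given by Theorem 1. In (3), let $A_i+B_iK_{\zeta i}$ be Hurwitz, and let $X_i,\Gamma_i$ solve

$$X_iA=A_iX_i+B_i\Gamma_i,\qquad E_iX_i+D_i\Gamma_i=H_i.$$

Then $u_i=\Gamma_i\hat x_i+K_{\zeta i}(\zeta_i-X_i\hat x_i)$ makes $y_{\zeta i}-H_ix$ tend to zero exponentially, for all schedules within the bounds.

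*Proof.* The deviation $\tilde\zeta_i=\zeta_i-X_ix$ obeys a linear equation with the Hurwitz matrix $A_i+B_iK_{\zeta i}$ and the input $B_i(\Gamma_i-K_{\zeta i}X_i)e_i$. The tracking error is linear in $(\tilde\zeta_i,e_i)$. ∎

## IV. Numerical Example

The example of [1] has five agents, unit-weight links $2\to5\to3\to2$ and $4\to1\to3\to4$, and

$$A=\begin{bmatrix}0&0.1&0\\-0.1&0&0\\0&0&0.1\end{bmatrix}.$$

Agents 1, 2 and 3 measure $x_1$, $x_2$ and $x_3$, respectively, and the others measure nothing. The bound reported in [1] is $0.0822$.

Here $\tau_{\rm m}(A_{o1})=\tau_{\rm m}(A_{o2})=10\pi$, the other measurement bounds are infinite, and $\min_i\tau_{\rm c}(A_{ui})=20\pi$. By Theorems 1(a) and 3(c), a common bound $h$ is admissible with independent schedules if and only if

$$h<10\pi\approx31.42.$$

For such measurement bounds, the communication bound can be any number below $20\pi$, and no other.

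We give gains for $h=24$. In Lemma 6, take $a(s)=s^2+0.01$, $\alpha=0.002$ and $\nu=0.12$. Then $\Theta_b(\nu)\approx0.2508$ and $\nu h=2.88$, so (13) holds. Formula (7) gives $p(s+\alpha)\approx s^2+0.013130s+0.0013446$, and hence

$$L_1\approx\operatorname{col}(-0.013130,\ 0.086554,\ 0),\qquad L_2\approx\operatorname{col}(-0.086554,\ -0.013130,\ 0).$$

Take $L_3=\operatorname{col}(0,0,-0.11)$ and $L_4=L_5=0$. One coupling gain per agent suffices:

$$M_1=M_2=\operatorname{diag}(0,0,0.11),\qquad M_3=\operatorname{diag}(0.015,0.015,0),$$
$$M_4=M_5=\operatorname{diag}(0.03,0.03,0.11).$$

These gains can be checked from (12). For $(\lambda,\mu)=(0.1,0.11)$, the factor is $1-0.1(e^{0.1\tau}-1)$. For $(\lambda,\mu)=(0.1\iota,0.03)$, its squared modulus is

$$1-1.2\sin\tfrac{\tau}{20}\left(\cos\tfrac{\tau}{20}-0.3\sin\tfrac{\tau}{20}\right).$$

Both moduli are below one on $(0,24]$ and have negative slope at zero. The followers of each mode form an acyclic graph, so Lemma 2 gives (6) for all independent schedules with intervals up to $24$. This is about 290 times the earlier bound.

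## V. Conclusions

For jointly detectable systems on strongly connected graphs, sample-and-hold observers with constant link gains have sampling bounds that do not depend on the graph. The supremum of the communication bounds was determined exactly. For scalar sensors and systems without exponential growth, all admissible bounds were characterized.

The optimal measurement bound for exponentially unstable systems or vector sensors is not determined here in general. The gains are computed centrally, and the transient constant may grow with the network. Removing these limitations is left for future work.

## Appendix A: Proof of Lemma 4

Since $b^\sharp(s)=\prod_k(s+\bar z_k)$, we have $b(\iota\omega)/b^\sharp(\iota\omega)=e^{\iota\Theta_b(\omega)}$ for real $\omega$. Also $c+\iota\nu=Re^{\iota\theta}$ and $\theta+\Theta_b(\nu)=\pi$. The real numerator in (7) therefore vanishes at $\pm\iota\nu$, so $p$ is a real monic polynomial of degree $m-1$.

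Replacing $s$ by $-s$ in (7) gives $(s^2+\nu^2)p^\sharp=(s-c)b^\sharp-Rb$. Combining this with (7) and $R^2-c^2=\nu^2$ proves (8).

A root of $p$ on the imaginary axis would also be a root of $p^\sharp$, and by (8) a root of $b$. So there is none, and $g(\omega)=p(\iota\omega)/b^\sharp(\iota\omega)$ is continuous and nonzero on $[0,\infty)$. For $\omega\ne\nu$,

$$g(\omega)=\frac{R+(c+\iota\omega)e^{\iota\Theta_b(\omega)}}{\nu^2-\omega^2}.$$

Define a continuous function by $\varphi=0$ on $[0,\nu]$ and $\varphi(\omega)=\arg(c+\iota\omega)+\Theta_b(\omega)-\pi$ for $\omega\ge\nu$, with the argument in $(0,\pi)$. For $\omega<\nu$ we have $|c+\iota\omega|<R$, so $\operatorname{Re}g>0$. For $\omega>\nu$,

$$g\,e^{-\iota\varphi}=\frac{|c+\iota\omega|-R\,e^{-\iota\varphi}}{\omega^2-\nu^2}$$

has positive real part.

Thus $ge^{-\iota\varphi}$ stays in the closed right half-plane and never vanishes. It is positive at $\omega=0$, and its argument tends to $0$ at infinity. The argument of $g$ therefore changes by $\varphi(\infty)=-\pi/2$ on $[0,\infty)$.

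The argument of the Hurwitz polynomial $b^\sharp$ increases by $m\pi/2$, so that of $p$ increases by $(m-1)\pi/2$. For a real polynomial without imaginary roots, this increase is $\pi/2$ times the number of left half-plane roots minus the number of right half-plane roots. Hence $p$ is Hurwitz. ∎

## Appendix B: Proof of Proposition 1

Write $L=L_{oi}$ and $g=C_{oi}$. Let $a$ and $\bar p$ be the characteristic polynomials of $A_{oi}$ and $\bar A$. By observability, $a$ is also the minimal polynomial. Let $\lambda_1,\dots,\lambda_d$ be its roots with nonnegative real part. We may assume $d\ge2$. With $c=-gL$, put

$$\Phi(s)=s-\frac{s\,a(s)}{\bar p(s)}=c-g\bar A(sI-\bar A)^{-1}L.$$

The trace of a rank-one matrix is bounded in modulus by its norm. Hence $|c|\le\kappa$ and $\|\Phi-c\|_\infty\le\chi$.

Fix $R_0>\chi$, and put $\nu_0=\sqrt{R_0^2-c^2}$ and $\theta_0=\arccos(c/R_0)$. For small $\alpha>0$, the function $\Phi_\alpha(s)=\Phi(s-\alpha)+\alpha$ is stable and $\|\Phi_\alpha-c\|_\infty<R_0$. Moreover, $s-\Phi_\alpha(s)$ vanishes, with multiplicity, at the $d+1$ roots of

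$$b(s)=(s-\alpha)\prod_{k=1}^d(s-\alpha-\lambda_k).$$

Suppose that $\theta_0+\Theta_b(\nu_0)\ge\pi$. The function $\arg(c+\iota\nu)+\Theta_b(\nu)$ tends to $\pi/2$, so it equals $\pi$ at some $\nu\ge\nu_0$. Lemma 4 applies there, with the same $c$ and with $R\ge R_0$. It gives

$$\Phi_*(s):=s-\frac{b(s)}{p(s)}=c+R\,\frac{p^\sharp(s)}{p(s)}.$$

On the imaginary axis and at infinity, $|\Phi_\alpha-c|<|\Phi_*-c|$. By Rouché's theorem, $\Phi_*-\Phi_\alpha$ has exactly $d$ zeros in the right half-plane. But it vanishes at the $d+1$ roots of $b$, a contradiction.

Hence $\theta_0<\pi-\Theta_b(\nu_0)$. This forces $\nu_0>\omega(A_{oi})$, and (10) gives

$$\tau_{\rm m}(A_{oi})\ge\frac{\theta_0}{\nu_0}=\frac{\theta_0}{R_0\sin\theta_0}\ge\tau_1(R_0,\kappa).$$

The last step holds because $\theta/\sin\theta$ is increasing and $\theta_0\ge\arccos(\kappa/R_0)$. Let $R_0\downarrow\chi$. ∎
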